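# The Price of Limited Private Randomness in Unbiased Quantization of the $L_1$ and $L_2$ Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much private randomness an exactly unbiased vector quantizer needs when no shared randomness is available. Suppose that the encoder sends $R$ bits per dimension and that its output has entropy at most $h$ bits on every input. Here $R$ and $h$ are fixed and the dimension $d$ tends to infinity. Let $\theta\in(0,1)$ be the ratio of the geometric distribution with entropy $h$. We prove that the worst-case mean squared error is asymptotically at least $1/(\theta(4^R-1))$ on the $L_2$ ball, and at least $2e/(d\,\theta(\pi4^R-e))$ on the $L_1$ ball. On the $L_2$ ball we attain $1/(\theta4^R-1)$ whenever $\theta4^R>1$. As $R\to\infty$, both lower bounds are attained, so the exact penalty at high rate is the factor $1/\theta$. For the $L_2$ ball we also find sharp asymptotics as $h\to\infty$, as $h\to0$ and as $R\to0$, with the other parameter fixed. The matching quantizers are not computationally efficient. Separately, we give an efficient variant of the type-based quantizer that uses a constant expected number of coin flips, at a slightly higher rate.

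## 1 INTRODUCTION

In distributed mean estimation (DME), $n$ users send short descriptions of their vectors to a server, which estimates the average (Suresh et al., 2017). Unbiased quantizers are preferred because independent unbiased errors average out. An unbiased quantizer must be randomized, and many schemes use randomness shared with the server.

Suresh Babu et al. (2025) showed that rounding to types gives an efficient unbiased quantizer for the $L_1$ ball that needs no shared randomness and has order-optimal error at constant rate. Their encoder also uses little private randomness. It draws a single uniform variable, and its output has entropy at most $\log_2d$ on any input. This value is attained on some inputs.

We ask how much further the randomness can be reduced. An encoder with a bounded number of fair coin flips has only finitely many possible means, so it cannot be unbiased on a ball. The natural resource is therefore the entropy of the output. This is a lower bound on the expected number of fair coin flips, and it can be met to within two flips (Knuth and Yao, 1976).

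The main contributions are as follows. The first three concern fixed-length quantizers without shared randomness, in the limit $d\to\infty$.

- We prove a lower bound that involves the rate, the error and the entropy together. An entropy budget of $h$ bits multiplies the known lower bounds for the $L_1$ and $L_2$ balls by an explicit factor $1/\theta(h)>1$.
- We show that this factor is exact as the rate tends to infinity, for both balls. In this limit, two bits of entropy for the whole vector cost exactly a factor of two in mean squared error.
- On the $L_2$ ball, at every fixed rate $R$, the entropy needed to come within a factor $1+\delta$ of the unconstrained optimum is
$$\log_2\frac{e}{\delta(1-4^{-R})}+o(1)\quad\text{bits, as }\delta\to0.$$
- We modify the quantizer of Suresh Babu et al. (2025) to use $\ell+2$ coin flips in expectation, with the same mean squared error on every input. For any fixed asymptotic rate of their scheme, the rate increases by $O(2^{-\ell})$.

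We do not determine the exact optimum at a general finite pair $(R,h)$. Section 6 shows the size of the remaining gap in some examples.

## 2 PRIOR WORKS

Safaryan et al. (2022) proved that an unbiased quantizer of rate $R$ has normalized error at least $1/(4^R-1)$. Suresh Babu et al. (2025) gave volume bounds for both balls. These bounds allow unlimited private randomness. Table 1 compares them with ours.

Rotation-based schemes such as those of Vargaftik et al. (2022) and Feng et al. (2026) use shared randomness. Limited randomness in one-bit scalar quantization was studied by Ben-Basat et al. (2021) and Jiang et al. (2026). Private randomness has also been studied under perception constraints (Hamdi et al., 2024) and in differential privacy (Kalinin and Pagh, 2026). We know of no earlier bound for unbiased vector quantization that depends on the entropy of the encoder.

Our lower bound treats the likely outputs of the encoder as multiple descriptions of the input. The use of a noisy copy of the source as an auxiliary variable is due to Ozarow (1980), and was extended to many descriptions by Wang and Viswanath (2007) and Chen (2009). In our problem, many unlikely outputs may cancel the errors of the likely ones. We handle this by moving the auxiliary variable after each description, in a direction supplied by the transportation inequality of Talagrand (1996). This step was suggested by the dependence of entropic transport cost on the noise level (Conforti and Tamanini, 2021). Related inequalities appear in Bai et al. (2023).

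Our constructions combine two known ideas. One is error feedback with geometric weights, as in the $\beta$-encoders of Daubechies et al. (2006); see Østergaard and Zamir (2009) for error feedback in multiple description coding. The other is to remove bias by sampling one term of a series (Rhee and Glynn, 2015).

**Table 1:** Bounds for unbiased quantizers as $d\to\infty$. Here $\theta=\theta(h)$.

| Reference | Entropy | MSE on the $L_2$ ball | $d\times$ MSE on the $L_1$ ball |
|---|---|---|---|
| Suresh Babu et al. (2025) | any | $\ge4^{-R}$ | $\ge\frac{2e}{\pi4^R}$ |
| Safaryan et al. (2022) | any | $\ge\frac1{4^R-1}$ | |
| This work, lower bound | $\le h$ | $\ge\frac1{\theta(4^R-1)}$ | $\ge\frac{2e}{\theta(\pi4^R-e)}$ |
| This work, upper bound | $\le h$ | $\le\frac1{\theta4^R-1}$ if $\theta4^R>1$ | $\le\frac{2e+o(1)}{\theta\pi4^R}$ as $R\to\infty$ |

## 3 NOTATION

The unit $L_q$ ball in $\mathbb R^d$ is $\mathcal B_{L_q}$, and $\{a\}$ is the fractional part of $a$. Shannon entropy $H$, mutual information $I$, differential entropy $h_{\rm diff}$ and binary entropy $h_2$ are measured in bits. For random vectors in $\mathbb R^d$ we write
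$$\langle W,W'\rangle=\frac1d\,\mathbb E[W^\intercal W'],\qquad\|W\|^2=\langle W,W\rangle,\qquad N(W|U)=\frac{4^{h_{\rm diff}(W|U)/d}}{2\pi e}.$$
The entropy power $N(W)$ is defined in the same way without conditioning. We use two standard facts (Cover and Thomas, 2006). First, $N(W)\le\|W\|^2$. Second, if $G$ is standard Gaussian and independent of $W$, then $N(W+\gamma G)\ge N(W)+\gamma^2$ by the entropy power inequality.

The geometric distribution $((1-\theta)\theta^{j-1})_{j\ge1}$ has entropy
$$g(\theta)=\frac{h_2(\theta)}{1-\theta}.$$
This is an increasing bijection from $(0,1)$ to $(0,\infty)$, and $\theta(h)$ denotes its inverse. We have $\theta(2)=1/2$, and $1-\theta(h)\sim e2^{-h}$ as $h\to\infty$.

For a nonincreasing nonnegative sequence $p$ with sum at most one, define
$$T_j=1-\sum_{i<j}p_i,\qquad\Theta(p)=\prod_{j:\,p_j>0}\left(\frac{T_{j+1}}{T_j}\right)^{p_j}.$$

## 4 RANDOMNESS-CONSTRAINED DISTRIBUTED MEAN ESTIMATION

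A quantizer of rate $R$ for a set $\mathcal S\subset\mathbb R^d$ has a fixed codebook of at most $2^{dR}$ points of $\mathbb R^d$. To each $x\in\mathcal S$ it assigns a random codeword $\hat x$, whose law depends measurably on $x$. It is unbiased if $\mathbb E\hat x=x$ for all $x\in\mathcal S$. Its mean squared error (MSE) and its entropy are, respectively,
$$\sup_{x\in\mathcal S}\mathbb E\|\hat x-x\|_2^2\qquad\text{and}\qquad\sup_{x\in\mathcal S}H(\hat x).$$
The entropy is counted for the whole vector, not per dimension. Private randomness at the decoder does not help, since the decoder can output its conditional mean given the message.

Let $\mathrm{MSE}_q(d,R,h)$ be the infimum of the MSE over unbiased quantizers for $\mathcal B_{L_q}$ with rate $R$ and entropy at most $h$. We write $\omega^-$ and $\omega^+$ for the lower and upper limits of $\mathrm{MSE}_2(d,R,h)$ as $d\to\infty$. Similarly, $\mu^-$ and $\mu^+$ are the lower and upper limits of $d\cdot\mathrm{MSE}_1(d,R,h)$.

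In an *averaging scheme* for DME, user $i$ sends the $L_q$ norm of its vector $x(i)$ exactly, for a fixed $q\in\{1,2\}$. It also applies a common unbiased quantizer to the normalized vector, independently of the other users. The server rescales the codewords and averages them. The normalized MSE (NMSE) is the supremum, over all inputs, of the MSE of this average divided by $\frac1n\sum_i\|x(i)\|_2^2$.

## 5 OUR SOLUTION AND MAIN RESULTS

The main results follow from the constructions in Sections 5.1 and 5.2 and the lower bounds in Section 5.3.

**Theorem 5.1.** *Fix $R,h>0$ and let $\theta=\theta(h)$. Then*
$$\omega^-\ge\frac1{\theta(4^R-1)},\qquad\mu^-\ge\frac{2e}{\theta(\pi4^R-e)}.\tag{1}$$
*These bounds hold even if the inputs are restricted to the respective unit spheres. If $\theta4^R>1$, then*
$$\omega^+\le\frac1{\theta4^R-1}.\tag{2}$$
*For every fixed $h>0$,*
$$\lim_{R\to\infty}4^R\omega^\pm=\frac1\theta,\qquad\lim_{R\to\infty}4^R\mu^\pm=\frac{2e}{\pi\theta}.\tag{3}$$

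**Theorem 5.2.** *The following hold for both $\omega=\omega^-$ and $\omega=\omega^+$.*

*(a) If $R$ is fixed and $h\to\infty$, then $\displaystyle\omega-\frac1{4^R-1}\sim\frac{4^R}{(4^R-1)^2}\,e\,2^{-h}$.*

*(b) If $R$ is fixed and $h\to0$, then $\displaystyle\omega\sim\frac1{\theta(h)(4^R-1)}$.*

*(c) If $h$ is fixed and $R\to0$, then $\displaystyle\omega\sim\frac{\log_2(1/R)}{h(4^R-1)}$.*

**Corollary 5.1.** *Averaging schemes whose quantizers have fixed rate $R$ and entropy at most $h$ satisfy*
$$\liminf_{d\to\infty}\ n\cdot\mathrm{NMSE}\ge\frac1{\theta(h)(4^R-1)}.$$

Theorem 5.2 is proved in Section 7.4.

### 5.1 Unbiased Quantization of the $L_2$ Ball

Fix $u\in(0,1)$ and put $c=\sqrt{1-u^2}$. The unit sphere of $\mathbb R^{d+1}$ can be covered by $u^{-d}2^{o(d)}$ caps of angular radius $\arcsin u$ (Wyner, 1967). Let $\mathcal W\subset\mathcal B_{L_2}$ be the projection of the cap centers onto $\mathbb R^d$. By lifting a point to the sphere, we see that every $x\in\mathcal B_{L_2}$ has a point $w(x)\in\mathcal W$ with
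$$\|x-\tau w(x)\|_2^2\le1-2\tau c+\tau^2\quad\text{for all }\tau\ge0.\tag{4}$$

Call a pair $(M,\eta)$ *attainable* if, for every $d$, there is an unbiased quantizer for $\mathcal B_{L_2}$ such that:

- $\mathbb E\|\hat x\|_2^2\le M$ on every input;
- the entropy is at most $\eta$;
- the codebook is a union of dilates of $\mathcal W$, whose number does not depend on $d$.

If $(M,\eta)$ is attainable, $\eta\le h$ and $u>2^{-R}$, then $\omega^+\le M-1$. To see this, apply the quantizer in dimension $d+1$ to the unit vector $(x,\sqrt{1-\|x\|_2^2})$ and discard the last coordinate.

**Lemma 5.1.** *The pair $\big(\frac{1+u}{1-u},g(u)\big)$ is attainable. If $(M,\eta)$ is attainable, $\vartheta\in(0,1)$ and $\tau\ge0$, then so is*
$$\left(\frac{\tau^2}{1-\vartheta}+\frac{1-2\tau c+\tau^2}{\vartheta}\,M,\ \ h_2(\vartheta)+\vartheta\eta\right).\tag{5}$$

*Proof.* Put $x_1=x$ and $x_{j+1}=(x_j-cw(x_j))/u$. By (4), every $x_j$ lies in $\mathcal B_{L_2}$. Output $cw(x_j)/(1-u)$ with probability $(1-u)u^{j-1}$. The mean is $\sum_j(u^{j-1}x_j-u^jx_{j+1})=x$. The second moment is at most $c^2/(1-u)^2=(1+u)/(1-u)$, and the entropy is at most $g(u)$.

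For the second claim, let $\varrho^2=1-2\tau c+\tau^2$. With probability $1-\vartheta$, output $\tau w(x)/(1-\vartheta)$. Otherwise, apply the given quantizer to $(x-\tau w(x))/\varrho$ and multiply its output by $\varrho/\vartheta$. This is unbiased and satisfies the bounds in (5). □

*Proof of (2).* Take $u>2^{-R}$ and $u^2<\vartheta<\theta$. Iterate (5) with $\tau=(1-\vartheta)/c$. The first coordinate is updated by
$$M\mapsto\frac{1-\vartheta}{c^2}+\left(1-\frac{(1-\vartheta)(\vartheta-u^2)}{c^2\vartheta}\right)M.$$
Both coordinate maps are contractions, so attainable pairs converge to the fixed point
$$\left(\frac{\vartheta}{\vartheta-u^2},\ g(\vartheta)\right).\tag{6}$$
Since $g(\vartheta)<h$, we get $\omega^+\le u^2/(\vartheta-u^2)$. Now let $u\downarrow2^{-R}$ and $\vartheta\uparrow\theta$. □

### 5.2 Unbiased Quantization of the $L_1$ Ball

**Lemma 5.2.** *For fixed $h>0$, we have $\limsup_{R\to\infty}4^R\mu^+\le2e/(\pi\theta(h))$.*

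*Proof.* Fix $\vartheta<\theta(h)$ and an integer $J$ with $g(\vartheta)+2\vartheta^J\le h$. For a constant $s>0$, put
$$a=\frac{1-\vartheta}{\vartheta},\qquad\sigma=\frac s{\sqrt d},\qquad\mathcal K=\mathcal B_{L_1}+Ja\sigma\mathcal B_{L_2}.$$
Let $\mathcal C_1$ and $\mathcal C_2$ be the centers of smallest coverings of $\mathcal K$ by Euclidean balls of radii $\sigma$ and $2\sigma$.

Start from $x_1=x$. At step $j\le J$, let $y_j$ be the point of $\mathcal C_1$ nearest to $x_j$. With probability $1-\vartheta$, output $y_j$ and stop. Otherwise, continue with
$$x_{j+1}=x_j+a(x_j-y_j).$$
Each step moves the point by at most $a\sigma$, so $x_1,\dots,x_{J+1}\in\mathcal K$.

If step $J+1$ is reached, write $x_{J+1}=y+2\sigma z$ with $y\in\mathcal C_2$ and $z\in\mathcal B_{L_2}$. Output $y+2\sigma\hat z$, where $\hat z$ comes from the first quantizer of Lemma 5.1 with $u=1/2$.

Since $x_j=(1-\vartheta)y_j+\vartheta x_{j+1}$, this process is a martingale, and the output is unbiased. Step $j\le J$ is reached with probability $\vartheta^{j-1}$ and has conditional variance $a\|x_j-y_j\|_2^2\le a\sigma^2$. The last step has conditional variance at most $12\sigma^2$. Thus
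$$d\cdot\mathrm{MSE}\le s^2\left(\frac1\vartheta+12\vartheta^J\right),$$
and the entropy is at most $g(\vartheta)+2\vartheta^J\le h$.

A convex body $\mathcal K$ can be covered by $2^{o(d)}\operatorname{vol}(\mathcal K+r\mathcal B_{L_2})/\operatorname{vol}(r\mathcal B_{L_2})$ balls of radius $r$ (Rogers and Zong, 1997). We also have $\mathcal B_{L_2}\subset\sqrt d\,\mathcal B_{L_1}$ and, by Stirling's formula,
$$\left(\frac{\operatorname{vol}\mathcal B_{L_1}}{\operatorname{vol}\mathcal B_{L_2}}\right)^{2/d}\sim\frac{2e}{\pi d}.\tag{7}$$
The vector $\hat z$ takes at most $2^{d+o(d)}$ values, which is offset by the doubled radius of $\mathcal C_2$. The entire codebook therefore has at most
$$2^{o(d)}\left[\frac{1+(Ja+2)s}{s}\sqrt{\frac{2e}\pi}\right]^d$$
points. As $R\to\infty$, the bracket can be made smaller than $2^R$ with $s=(1+o(1))2^{-R}\sqrt{2e/\pi}$. Finally, let $J\to\infty$ and then $\vartheta\uparrow\theta(h)$. □

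### 5.3 Lower Bounds

We first consider quantizers whose leading probabilities do not depend on the input.

**Fixed-weight setting.** The random vector $X$ has a density, with $N(X)>0$ and $\|X\|^2\le1$. There are weights $p_1\ge\dots\ge p_J>0$, with $J\ge1$ and $T_{J+1}>0$. Put $w_j=p_j$ for $j\le J$ and $w_{J+1}=T_{J+1}$. The vectors $Y_1,\dots,Y_J$ are functions of $X$, while $Y_{J+1}$ may depend on further randomness. Each $Y_j$ takes at most $2^{dR}$ values, where $R>0$, and
$$X=\sum_{j=1}^{J+1}w_j\,\mathbb E[Y_j|X],\qquad\sum_{j=1}^{J+1}w_j\|Y_j-X\|^2\le V.$$

The following inequality holds in every dimension and is the core of the paper.

**Theorem 5.3.** *In the fixed-weight setting, let $\alpha=4^{-R}N(X)$. Then*
$$\Theta(p)\,\frac V{1+V}\,\big((1-\alpha)(1+V)\big)^{p_1}\ge\alpha,\tag{8}$$
$$(1+V)\,T_{J+1}\ge\frac{4^{-RJ}N(X)}{1-4^{-R}}.\tag{9}$$

The next lemma removes the assumption of fixed weights. Both results are proved in the supplementary material.

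**Lemma 5.3.** *Let $\mathcal S_d\subset r_d\mathcal B_{L_2}$ be Borel sets with*
$$\left(\frac{\operatorname{vol}\mathcal S_d}{\operatorname{vol}(r_d\mathcal B_{L_2})}\right)^{2/d}\to v>0.$$
*Suppose that, along an infinite sequence of dimensions, $\mathcal S_d$ has an unbiased quantizer of rate $R+o(1)$, entropy at most $h+o(1)$ and MSE at most $(V+o(1))r_d^2$. Then there is a nonincreasing probability sequence $p$ with $H(p)\le h$ that satisfies (8), and satisfies (9) for every $J\ge1$, with $v$ in place of $N(X)$.*

Among all sequences of a given entropy, the geometric one maximizes $\Theta$.

**Lemma 5.4.** *If $p$ is a nonincreasing probability sequence with $H(p)\le h$, then $\Theta(p)\le\theta(h)$, and $T_{J+1}\le h/\log_2(J+1)$ for all $J\ge1$.*

*Proof.* The second claim holds because $p_j\le1/j$. If $p$ has finite support, then $\Theta(p)=0$. Otherwise, put $t_j=\ln(T_j/T_{j+1})$ and $F(t)=g(e^{-t})$. The chain rule gives
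$$H(p)=\sum_jT_j\,h_2(T_{j+1}/T_j)=\sum_jp_jF(t_j).$$
The derivative $F'(t)=-t/(4\ln2\cdot\sinh^2(t/2))$ is negative and increasing, so $F$ is decreasing and convex. If $\Theta(p)>0$, Jensen's inequality gives $h\ge F(\sum_jp_jt_j)=g(\Theta(p))$. □

*Proof of (1) and (3).* Inequality (8) forces $(1-\alpha)(1+V)\ge1$. Otherwise $V/(1+V)<\alpha$, and the other two factors in (8) are at most one. We may therefore replace the exponent $p_1$ by $1$. Under the hypotheses of Lemma 5.3, Lemma 5.4 then gives
$$V\ge\frac{\alpha}{\theta(h)(1-\alpha)},\qquad\alpha=v4^{-R}.\tag{10}$$

Now take a quantizer for the unit $L_q$ sphere. Extend it to inputs $\tau x$ with $1-d^{-2}\le\tau\le1$, by returning $\hat x$ with probability $\tau$ and $0$ otherwise. The extension is unbiased. It adds at most one codeword, $h_2(d^{-2})$ bits of entropy and $d^{-2}\|x\|_2^2$ to the error. The shell so obtained has at least a fraction $1/(2d)$ of the volume of the ball.

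For $q=2$, apply (10) to this shell, with $r_d=1$ and $v=1$.

For $q=1$, a uniform point of the $L_1$ sphere has $\mathbb E\|x\|_2^2=2/(d+1)$. By Markov's inequality, at least a fraction $1/(d+1)$ of the sphere satisfies $\|x\|_2^2\le2/d$. Apply (10) to the corresponding part of the shell, with $r_d^2=2/d$. By (7), $v=e/\pi$.

This proves (1). The limits (3) follow from (1), (2) and Lemma 5.2. □

*Proof of Corollary 5.1.* Give all users the same vector. This shows that each user's reconstruction satisfies $\mathbb E\|\hat x-x\|_2^2\le n\,\mathrm{NMSE}\,\|x\|_2^2$.

The set $\{1/2\le\|x\|_2\le1\}$ is covered by polynomially many shells $\{(1-d^{-2})s\le\|x\|_q\le s\}$. One of these shells therefore contains an inverse polynomial fraction of $\mathcal B_{L_2}$. On its outer sphere the transmitted norm is constant, so the codebook is fixed. Extend the quantizer to the shell as above. Then apply (10) to the intersection of the shell with $\mathcal B_{L_2}$, with $r_d=v=1$. □

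### 5.4 Type-Based Quantization with Few Coin Flips

The preceding constructions search exponentially large codebooks. The following variant of the sampler of Suresh Babu et al. (2025) takes $O(d)$ arithmetic operations in expectation.

**Algorithm 1: Type-based quantization with few coin flips**

*Input:* $x\in\mathcal B_{L_1}$ and integers $m\ge1$, $\ell\ge0$.

1. Set $K=2^\ell$ and $v_i=\{m|x_i|\}$.
2. Flip a fair coin until the first head, and let $j$ be the number of flips.
3. Set $\tilde v_i=(\lfloor Kv_i\rfloor+b_i)/K$, where $b_i$ is the $j$th binary digit of $\{Kv_i\}$.
4. Draw $\xi$ uniformly from $\{0,1/K,\dots,(K-1)/K\}$.
5. Set $a_i=\lfloor\xi+\sum_{l\le i}\tilde v_l\rfloor-\lfloor\xi+\sum_{l<i}\tilde v_l\rfloor$.
6. Output $\hat x_i=\operatorname{sgn}(x_i)(\lfloor m|x_i|\rfloor+a_i)/m$.

Let $R_{\rm type}(\beta)$ be the limit of $\frac1d\log_2|\{z\in\mathbb Z^d:\|z\|_1=\lfloor\beta d\rfloor\}|$. This is the asymptotic rate of their scheme, and their Theorem 5.3 gives it as an explicit smooth function of $\beta>0$.

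**Lemma 5.5.** *Algorithm 1 is unbiased and uses $\ell+2$ fair coin flips in expectation. Its error is $m^{-2}\sum_iv_i(1-v_i)$, which equals that of the original type-based quantizer on every input of unit $L_1$ norm. For $m=\lfloor\beta d\rfloor$, its asymptotic rate is at most $R_{\rm type}(\beta+2^{-\ell})$.*

*Proof.* Digit $j$ is chosen with probability $2^{-j}$, so $\mathbb E\tilde v_i=v_i$. For any multiple $s$ of $1/K$, we have $\mathbb E\lfloor\xi+s\rfloor=s$. Since $0\le\tilde v_i\le1$, each $a_i$ is Bernoulli with mean $v_i$. This gives unbiasedness and the error formula. Step 2 uses two flips in expectation, and step 4 uses $\ell$ flips.

Finally, $\tilde v_i\le v_i+1/K$. Hence $m\hat x$ is an integer vector with $L_1$ norm at most $m+d/K+1$. It can be encoded by its norm, using $O(\log d)$ bits, followed by its index among the integer vectors of that norm. □

## 6 NUMERICAL VALUES

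Table 2 evaluates (1) and (2). The ratio of the two bounds for the $L_2$ ball is $(1-4^{-R})/(1-4^{-R}/\theta)$, so the gap is small once $\theta4^R$ is large.

**Table 2:** Lower and upper bounds on the limiting MSE for the $L_2$ ball, rounded.

| $h$ | $1/\theta(h)$ | $R=2$, lower | $R=2$, upper | $R=4$, lower | $R=4$, upper |
|---|---|---|---|---|---|
| 1 | 4.40 | 0.294 | 0.380 | 0.01727 | 0.01750 |
| 2 | 2 | 0.133 | 0.143 | 0.00784 | 0.00787 |
| 4 | 1.19 | 0.079 | 0.080 | 0.00465 | 0.00465 |
| $\infty$ | 1 | 0.067 | 0.067 | 0.00392 | 0.00392 |

## 7 SUPPLEMENTARY MATERIAL

### 7.1 A Moving Auxiliary Variable

The first lemma exchanges conditional entropy for correlation with a Gaussian vector.

**Lemma 7.1.** *Let $W,U$ have finite second moments, with $N(W|U)\ge\nu>0$, and let $\rho\in[0,1]$. From $(W,U)$ and fresh randomness, one can generate a standard Gaussian vector $G$ that is independent of $U$ and satisfies*
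$$\langle W,G\rangle\ge\sqrt{(1-\rho)\nu}.$$
*If $\rho>0$, it also satisfies $N(W|U,G)\ge\rho\nu$.*

*Proof.* Talagrand's inequality states that any random vector $Z$ can be coupled with a standard Gaussian $G_0$ so that $\mathbb E\|Z-G_0\|_2^2\le2D(Z\,\|\,G_0)$, where the relative entropy is in nats. If $Z$ has a density and a finite second moment, then
$$\frac2dD(Z\,\|\,G_0)=\|Z\|^2-1-\ln N(Z).$$
The coupling therefore satisfies $\langle Z,G_0\rangle\ge1+\frac12\ln N(Z)$.

Apply this to the conditional law of $W/\sqrt\nu$ given $U$. The optimal couplings can be chosen measurably (Villani, 2009, Corollary 5.22). The resulting $G_0$ is standard Gaussian given $U$, and hence independent of $U$. Averaging over $U$ gives
$$\frac{\langle W,G_0\rangle}{\sqrt\nu}\ge1+\frac12\ln\frac{N(W|U)}\nu\ge1.$$

Let $G=\sqrt{1-\rho}\,G_0+\sqrt\rho\,G_1$, where $G_1$ is a fresh standard Gaussian. The first claim follows. For $\rho>0$, data processing gives
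$$I(W;G|U)\le I(G_0;G|U)=\frac d2\log_2\frac1\rho,$$
which proves the second claim. □

**Lemma 7.2.** *In the fixed-weight setting, put $b=4^{-R}$. Let $U=\lambda X+\sigma G$, where $\lambda\ge0$, $\sigma>0$ and $G$ is a standard Gaussian independent of everything else. Fix $\rho_1,\dots,\rho_{J-1}\in(0,1]$ and $\rho_J=0$. Then there are $\varepsilon_1,\dots,\varepsilon_{J+1}\in[1,1/b]$ such that, with*
$$\nu_1=N(X|U),\qquad\nu_{j+1}=\frac{\rho_j\nu_j}{\varepsilon_j},\qquad\delta_j=\frac{(1-\rho_j)\nu_j}{\varepsilon_j},$$
*we have*
$$V+\|X-U\|^2\ge bN(U)\sum_{j=1}^{J+1}w_j\varepsilon_j+\frac1{1-b}\sum_{j=1}^J\frac{\delta_j}{T_{j+1}}.\tag{11}$$

*Proof.* Define the residuals
$$W_j=X-\sum_{i<j}p_iY_i=\sum_{i=j}^{J+1}w_i\,\mathbb E[Y_i|X].$$
These are functions of $X$. We construct $U_1=U,U_2,\dots,U_{J+1}$ from $X$ and fresh randomness, so that $N(W_j|U_j)\ge\nu_j$ for $j\le J$. This holds for $j=1$ by definition.

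*Removing one description.* Given $U_j$, with $j\le J+1$, define
$$\varepsilon_j=4^{R-I(U_j;Y_j)/d}.$$
Since $0\le I(U_j;Y_j)\le dR$, we have $\varepsilon_j\in[1,1/b]$. Moreover,
$$\|Y_j-U_j\|^2\ge N(U_j|Y_j)=b\varepsilon_jN(U_j).\tag{12}$$
For $j\le J$, the vectors $W_j$ and $W_{j+1}$ differ by a function of $Y_j$. Hence
$$h_{\rm diff}(W_{j+1}|U_j)\ge h_{\rm diff}(W_j|U_j,Y_j)\ge h_{\rm diff}(W_j|U_j)-H(Y_j|U_j).$$
Since $H(Y_j|U_j)\le dR-I(U_j;Y_j)$, it follows that $N(W_{j+1}|U_j)\ge\nu_j/\varepsilon_j$.

*Moving the auxiliary variable.* Apply Lemma 7.1 to $(W_{j+1},U_j)$, with $\nu=\nu_j/\varepsilon_j$ and $\rho=\rho_j$. This gives a standard Gaussian $G_j$, independent of $U_j$, with $\langle W_{j+1},G_j\rangle\ge\sqrt{\delta_j}$. Set
$$U_{j+1}=U_j+\gamma_jG_j,\qquad\gamma_j=\frac{\sqrt{\delta_j}}{(1-b)T_{j+1}}.$$
For $j<J$ we have $N(W_{j+1}|U_{j+1})\ge N(W_{j+1}|U_j,G_j)\ge\nu_{j+1}$, which continues the induction.

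The entropy power inequality gives $N(U_j)\ge N(U)+\sum_{i<j}\gamma_i^2$. Combining this with (12) and $\varepsilon_j\ge1$, we obtain
$$\sum_{j=1}^{J+1}w_j\|Y_j-U_j\|^2\ge bN(U)\sum_{j=1}^{J+1}w_j\varepsilon_j+b\sum_{j=1}^JT_{j+1}\gamma_j^2.\tag{13}$$

*Summing over the steps.* Let $A_j=\sum_{i=j}^{J+1}w_i\|Y_i-U_j\|^2$. All the auxiliary variables are conditionally independent of $Y_{J+1}$ given $X$. Unbiasedness therefore gives
$$A_1\le V+\|X-U\|^2,\qquad\sum_{i>j}w_i\langle Y_i,G_j\rangle=\langle W_{j+1},G_j\rangle.$$
Expanding the squares and using $\langle U_j,G_j\rangle=0$, we get, for $j\le J$,
$$A_j-A_{j+1}=w_j\|Y_j-U_j\|^2+2\gamma_j\langle W_{j+1},G_j\rangle-T_{j+1}\gamma_j^2.$$
Sum these identities and add $A_{J+1}=w_{J+1}\|Y_{J+1}-U_{J+1}\|^2$. By (13),
$$A_1\ge bN(U)\sum_{j=1}^{J+1}w_j\varepsilon_j+\sum_{j=1}^J\left(2\gamma_j\sqrt{\delta_j}-(1-b)T_{j+1}\gamma_j^2\right).$$
Substituting the values of $\gamma_j$ gives (11). □

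### 7.2 Proof of Theorem 5.3

To prove (9), take $\lambda=0$ and $\rho_1=\dots=\rho_{J-1}=1$ in Lemma 7.2. Then $\nu_1=N(X)$ and $\delta_J\ge b^JN(X)$. The left side of (11) is at most $V+1+\sigma^2$. Letting $\sigma\to0$ gives (9).

We prove (8) in three steps.

*Step 1: choosing the $\rho_j$.* Put $p_{J+1}=0$ and $\rho_j=p_{j+1}/p_j$. This is allowed because $p$ is nonincreasing. Define
$$z_0=\frac{\nu_1}{p_1},\qquad z_j=\frac{\nu_j}{\varepsilon_jp_jT_{j+1}}\quad(1\le j\le J).$$
Then $\nu_j=p_jT_jz_{j-1}$, and therefore
$$\frac{z_j}{z_{j-1}}=\frac{T_j}{\varepsilon_jT_{j+1}},\qquad\frac{\delta_j}{T_{j+1}}=(p_j-p_{j+1})z_j.$$
Write $\bar\varepsilon=\sum_{j=1}^{J+1}w_j\varepsilon_j$ and $\Theta=\Theta(p)$. Summation by parts gives
$$\sum_{j=1}^J(p_j-p_{j+1})\ln z_j=p_1\ln z_0-\ln\Theta-\sum_{j=1}^Jp_j\ln\varepsilon_j\ge p_1\ln z_0-\ln(\Theta\bar\varepsilon).$$
The inequality uses $\varepsilon_{J+1}\ge1$ and the concavity of the logarithm. The numbers $(p_j-p_{j+1})/p_1$ are nonnegative and sum to one. By the AM–GM inequality,
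$$\sum_{j=1}^J\frac{\delta_j}{T_{j+1}}\ge\nu_1(\Theta\bar\varepsilon)^{-1/p_1}.$$
Also $\alpha\le b<1$, since $N(X)\le1$. Thus (11) implies
$$V+\|X-U\|^2\ge bN(U)\bar\varepsilon+\frac{N(X|U)}{1-\alpha}(\Theta\bar\varepsilon)^{-1/p_1}.\tag{14}$$

*Step 2: choosing $U$.* We have $V>0$, because $X$ has a density. Put
$$M=1+V,\qquad t=p_1V,\qquad s=\frac t{1+t},\qquad\lambda=\frac M{1+t},\qquad U=\lambda(X+\sqrt t\,G).$$
Note that $(1-s)V=s/p_1$. The left side of (14) is at most
$$V+(\lambda-1)^2+\lambda^2t=M\big(s+(1-s)V\big)=sM\left(1+\frac1{p_1}\right).$$
Define $\zeta$ by $N(X+\sqrt t\,G)=\zeta(1+t)N(X)$. The entropy power inequality and $N(X)\le1$ give $\zeta\ge1$. We then have
$$bN(U)=\alpha(1-s)M^2\zeta,\qquad N(X|U)=\frac{tN(X)}{N(X+\sqrt t\,G)}=\frac s\zeta\ge s\zeta^{-1/p_1}.$$

*Step 3: comparing the two sides.* Let
$$y=\frac{\alpha M\zeta\bar\varepsilon}V,\qquad\kappa=\frac1{(1-\alpha)M}\left(\frac{\Theta V}{\alpha M}\right)^{-1/p_1}.$$
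Insert the estimates of Step 2 into (14) and divide by $sM$. This gives
$$1+\frac1{p_1}\ge\frac y{p_1}+\kappa\,y^{-1/p_1}.$$
The convex function $y\mapsto y^{-1/p_1}$ lies above its tangent at $y=1$. Hence
$$\kappa\,y^{-1/p_1}\le1+\frac{1-y}{p_1}\le y^{-1/p_1}.$$
So $\kappa\le1$, which is (8). □

### 7.3 Proof of Lemma 5.3

Rescale so that $r_d=\sqrt d$. For each input $x$, list the codewords as $y_1(x),y_2(x),\dots$ in order of nonincreasing probabilities $p_1(x),p_2(x),\dots$. Ties are broken in a fixed way.

Let $K=\lceil\sqrt d\rceil$ and $\tilde p_j(x)=\lfloor Kp_j(x)\rfloor/K$. The nonzero entries of $K\tilde p(x)$ form a sequence of positive integers with sum at most $K$. There are at most $2^K$ such sequences. Hence $\tilde p(x)$ equals a fixed sequence $\tilde p$ on a Borel subset of $\mathcal S_d$ with relative volume at least $2^{-K}$.

Let $X$ be uniform on this subset. Then $\|X\|^2\le1$. Since $K=o(d)$ and $\operatorname{vol}(\sqrt d\,\mathcal B_{L_2})^{2/d}\to2\pi e$, we also have $N(X)\to v$.

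Let $\tilde J$ be the number of nonzero entries of $\tilde p$. For large $d$ we have $\tilde J\ge1$, because $p_1(x)\ge2^{-h-o(1)}$. We also have $\sum_j\tilde p_j<1$. Otherwise unbiasedness would give $X=\sum_j\tilde p_jy_j(X)$, which takes only finitely many values.

Put $Y_j=y_j(X)$ for $j\le\tilde J$. Draw $Y_{\tilde J+1}$ from the output law of the quantizer after subtracting the masses $\tilde p_j$ at $y_j(X)$ and normalizing. This is the fixed-weight setting, with rate $R+o(1)$ and error bound $V+o(1)$. So (8) holds for $\tilde p$ with these parameters.

For any fixed $J$, we may instead keep only the first $\min(J,\tilde J)$ weights and merge the rest into the last variable. Thus (9) also holds for $\tilde p$, for every $J$.

It remains to pass to the limit. In each dimension, choose one input $x_d$ in the subset. Along a subsequence, $p_j(x_d)$ converges for every $j$ to a limit $p_j$, and then $\tilde p_j\to p_j$ as well. The tail bound in Lemma 5.4 shows that $p$ is a probability sequence. Fatou's lemma gives $H(p)\le h$.

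Every factor of $\Theta(\tilde p)$ is at most one. Each factor whose index has $p_j>0$ converges to the corresponding factor of $\Theta(p)$. Therefore $\limsup\Theta(\tilde p)\le\Theta(p)$, and both (8) and (9) pass to the limit. □

### 7.4 Proof of Theorem 5.2

Put $b=4^{-R}$. For the lower bounds in (a) and (c), we apply Lemma 5.3 with $\mathcal S_d=\mathcal B_{L_2}$, $v=1$ and $V=\omega^-$. This value is finite in those regimes, by the upper bounds.

*(a)* Let $t=\ln(1/\theta(h))$, so that $t\sim e2^{-h}$. Define $\xi^\pm$ by $\omega^\pm/(1+\omega^\pm)=be^{\xi^\pm}$. For large $h$, (1) and (2) give $0\le\xi^-\le\xi^+\le t$. Consequently
$$\ln\big((1-b)(1+\omega^-)\big)=\ln\frac{1-b}{1-be^{\xi^-}}\le C\xi^-,$$
where $C$ depends only on $R$. Lemma 5.4 and (8) now give
$$t\le-\ln\Theta(p)\le(1+Cp_1)\xi^-.$$
The first factor of $\Theta(p)$ shows that $-\ln\Theta(p)\ge-p_1\ln(1-p_1)\ge p_1^2$. Hence $p_1^2\le(1+C)t\to0$, and so $\xi^\pm\sim t$. The claim follows by expanding $\omega^\pm=1/(4^Re^{-\xi^\pm}-1)$ to first order.

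*(b)* The lower bound is (1). For the upper bound, fix $\epsilon\in(0,1)$ and $u\in(2^{-R},1)$. By (6) with $\vartheta$ close to one, some pair $(M,\eta)$ with $M\le(1+\epsilon)/c^2$ is attainable.

Apply (5) once more, with $\tau=c$ and $\vartheta=(1-\epsilon)\theta(h)$. As $h\to0$, the new entropy is $(1-\epsilon+o(1))h$, because $h\sim\theta(h)\log_2(1/\theta(h))$. The new second moment is $c^2/(1-\vartheta)+u^2M/\vartheta$. Therefore
$$\limsup_{h\to0}\ \theta(h)\,\omega^+\le\frac{1+\epsilon}{1-\epsilon}\cdot\frac{u^2}{1-u^2}.$$
Now let $\epsilon\to0$ and $u\downarrow2^{-R}$.

*(c)* Let $L=\log_2(1/R)$ and $J=\lfloor1/(RL)\rfloor$. As $R\to0$, we have $b^J\to1$ and $\log_2(J+1)\sim L$. By (9) and Lemma 5.4,
$$1+\omega^-\ge\frac{b^J\log_2(J+1)}{h(1-b)}=(1-o(1))\frac L{h(1-b)}.$$

For the upper bound, choose $u>2^{-R}$ with $1-u^2\sim1-b$. By (6) with $\vartheta=1-R/L$, there are attainable pairs with $M\sim1/(1-b)$ and $\eta\sim L$. Fix $\epsilon\in(0,1)$ and apply (5) with $\tau=0$ and $\vartheta=(1-\epsilon)h/L$. The new entropy tends to $(1-\epsilon)h$, and the new second moment is
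$$(1+o(1))\frac L{(1-\epsilon)h(1-b)}.$$
Letting $\epsilon\to0$ and using $1-b\sim4^R-1$ completes the proof. □
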